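\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{The speed limit of FISTA under arbitrary inertial rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast FISTA can be made by choosing its inertial
parameters in $[-1,1]$. Let $q$ be the inverse condition number built
from the total strong convexity of the objective. We construct one
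problem on which every such inertial sequence has a linear rate no
better than $1-\sqrt{2q}-O(q^{3/4})$. The sequence may be restarted,
adaptive, random, or optimized with full knowledge of the problem. A
constant inertial parameter attains this bound to leading order. We
then show that the bound is broken as soon as parameters larger than
one are allowed: alternating between two values close to the golden
ratio and its inverse raises the constant $\sqrt2$ to $1.455\ldots$,
with no other change in the algorithm. In the convex case, our
construction shows that the constant $2$ in the estimate of Beck and
Teboulle is optimal among all inertial rules in $[-1,1]$. It also shows
that the damping $3/t$ is exactly minimax optimal, at every time
horizon, among all nonnegative open-loop and closed-loop dampings, and
it gives the analogous exact result under strong convexity.
\end{abstract}

\section{Introduction}
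This paper asks how much can be gained from the choice of the inertial
parameters when solving
\begin{equation}
\label{e:base}
\min_{x\in\HH}F(x):=f(x)+h(x).
\end{equation}
Here $\HH$ is a real Hilbert space, $f$ is convex with an
$L$-Lipschitz continuous gradient, and $h$ is a proper lower
semicontinuous convex function. The method of Nesterov \cite{Nes83},
extended to \eqref{e:base} by Beck and Teboulle \cite{BT}, starts from
$x_{-1}=x_0$ and iterates
\begin{equation}
\label{e:fista}\tag{FISTA}
(\forall k\in\NN)\quad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1})\\
x_{k+1}=\prox_{h/L}\big(y_k-\frac1L\nabla f(y_k)\big).
\end{cases}
\end{equation}
For a particular sequence $(\alpha_k)_{k\in\NN}$ in
$\left[0,1\right[$ and every solution $x^*$, \cite[Theorem~4.4]{BT}
gives
\begin{equation}
\label{e:BT}
(\forall N\ge1)\quad F(x_N)-F(x^*)\le\frac{2L\|x_0-x^*\|^2}{(N+1)^2}.
\end{equation}
Many variants keep the recurrence and change only the inertial
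parameters, usually within $[0,1]$. Some prescribe other sequences
\cite{AC,CD,LS}, and others reset the inertia according to the observed
iterates \cite{OC,SBC}. In continuous time, the corresponding design
problem is the choice of the damping $\beta\ge0$ in
\begin{equation}
\label{e:ode}\tag{D}
\ddot x(t)+\beta(t)\dot x(t)+\nabla f(x(t))=0,\qquad
x(0)=x_0,\quad\dot x(0)=0.
\end{equation}
Examples are $\beta(t)=3/t$ \cite{SBC} and closed-loop dampings
\cite{ABC}.

Suppose now that $f$ is $\mu$-strongly convex and $h$ is
$\rho$-strongly convex, and set $q=(\mu+\rho)/(L+\rho)$.
Brice\~no-Arias \cite{BA} proves the linear rate $1-\sqrt q$ in values
for a constant inertial parameter, and observes that the algorithm is
invariant under transfers of strong convexity between $f$ and $h$. The
same rate had been obtained with variable inertia in
\cite[Theorem~4.10]{CP}. This raises the question of whether variable
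inertia can ever do better than constant inertia. Rates of the form
$1-\sqrt{2q}+O(q)$ are known for related composite schemes
\cite{ADR,Ush} and for Nesterov's method with a modified constant
inertia \cite{DSZ}.

The available lower bounds do not answer this question. Drori and
Taylor \cite{DT} show that no first-order method has a better rate than
$(1-\sqrt q)^2\approx1-2\sqrt q$ in squared distance. This rate is
attained in \cite{UBDT,VFL} by methods which are not of the form
\eqref{e:fista}. Quadratic examples for \eqref{e:ode} lead to the same
constant $2$ \cite{MJ}. Sharper bounds are known for time-invariant
methods. Pokutta and Stellato \cite{PS} compute the exact asymptotic
rate of Nesterov's method with its standard parameters.
Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} prove ceilings for
stationary discretizations of \eqref{e:ode}, which for Nesterov's
scheme with step-size $1/L$ amount to the constant $\sqrt2$. For the
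heavy-ball method on convex functions, predetermined schedules are
treated in \cite{MZ}. These results do not cover inertial parameters
that react to the function being minimized.

We prove that $\sqrt2$ is the optimal constant for \emph{all} inertial
sequences in $[-1,1]$. More precisely, for each small $q$ there is a
single problem on which every such sequence satisfies
\[
(\forall k\in\NN)\quad\|x_k-x^*\|^2\ge
\tfrac45\,e^{-(\sqrt{2q}+3q^{3/4})k}\,\|x_0-x^*\|^2.
\]
The problem is fixed before the sequence is chosen, so the way in which
the sequence is produced is irrelevant. The proof rests on a delay. On
our function, a new coordinate becomes active only after the previous
one has travelled a prescribed distance, starting at rest and under a
bounded force, and no damping can shorten this trip.

The restriction on the size of the inertia is sharp. For every
$A\in\,]1,(1+\sqrt5)/2]$, alternating between two inertial parameters
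close to $A$ and $1/A$ gives the constant $(A+1)/\sqrt{2A}>\sqrt2$. The
delay argument also shows that \eqref{e:BT} is asymptotically optimal
over inertial sequences in $[-1,1]$, and it solves the minimax damping
problem for \eqref{e:ode} exactly.

After fixing notation in Section~\ref{sec:not}, we prove the lower
bound and its tightness in Section~\ref{sec:main}. Alternating inertia
is studied in Section~\ref{sec:large}. Section~\ref{sec:cont} treats
the convex case and the continuous dynamics.

\section{Notation}
\label{sec:not}
The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$, and
$\Gamma_0(\HH)$ is the set of proper lower semicontinuous convex
functions on $\HH$. For $\psi\in\Gamma_0(\HH)$, the Moreau envelope is
\[
\env\psi\colon y\mapsto\min_{p\in\HH}\psi(p)+\tfrac12\|p-y\|^2.
\]
The minimizer $p=\prox_\psi y$ is characterized by
$y-p\in\partial\psi(p)$. The envelope is convex, and its gradient
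$\Id-\prox_\psi$ is $1$-Lipschitz continuous. If $f$ is convex and
$\nabla f$ is $1$-Lipschitz continuous, then, for all $x$ and $y$,
\begin{equation}
\label{e:smooth}
\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le
f(x)-f(y)-\scal{\nabla f(y)}{x-y}\le\tfrac12\|x-y\|^2.
\end{equation}
These facts can be found in \cite{BC}. The canonical basis of
$\ell^2=\ell^2(\NN)$ is $(e_j)_{j\in\NN}$. We write
$x^{(j)}=\scal{x}{e_j}$, $\HH_j=\operatorname{span}\{e_0,\dots,e_j\}$,
and $\HH_{-1}=\{0\}$.

\section{Main results}
\label{sec:main}
\begin{problem}
\label{prob:1}
Let $0\le\mu<L$ and $\rho\ge0$ satisfy $\mu+\rho>0$, and set
$q=(\mu+\rho)/(L+\rho)$. Let $f\colon\HH\to\RR$ be $\mu$-strongly
convex with an $L$-Lipschitz continuous gradient, let
$h\in\Gamma_0(\HH)$ be $\rho$-strongly convex, and let $x_0\in\dom h$.
Starting from $x_0$, find the minimizer $x^*$ of $F=f+h$.
\end{problem}

We use the invariance observed in \cite[Section~4]{BA}. The iterate
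$x_{k+1}$ is characterized by
$0\in\nabla f(y_k)+L(x_{k+1}-y_k)+\partial h(x_{k+1})$. This inclusion
is unchanged when $(f,h,L)$ is replaced by
\[
\Big(\frac{f+\rho\|\cdot\|^2/2}{L+\rho},\;
\frac{h-\rho\|\cdot\|^2/2}{L+\rho},\;1\Big).
\]
The transformation is a bijection onto the instances with constants
$(L,\mu,\rho)=(1,q,0)$, which we call \emph{normalized}. It therefore
suffices to prove our results for normalized instances.

The hard functions are built from sequences satisfying the conditions
of Drori and Taylor \cite[Theorem~4]{DT}, which appear below as
\eqref{e:DT}. In \cite{DT}, the parameter $\sigma$ is the inverse of
the Lipschitz constant. We take $\sigma$ much larger. This creates a
threshold that each coordinate must reach before the next one is
activated.

\begin{proposition}
\label{p:chain}
Let $q\ge0$ and $S\ge1$ satisfy $qS<1$, and set $\sigma=S/(1-qS)$. Let
$z=(z_j)_{j\in\NN}$ and $(b_j)_{j\in\NN}$ be nonnegative sequences in
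$\ell^2$ such that
\begin{equation}
\label{e:DT}
(\forall j\in\NN)\quad qz_j\le b_j\quad\text{and}\quad
b_{j+1}z_{j+1}\le(b_j-qz_j)(z_j-\sigma b_j).
\end{equation}
Set $c_j=(1+q\sigma)b_j$ and define, on $\ell^2$,
\begin{gather*}
l_j\colon x\mapsto\sum_{i<j}qz_i(z_i-x^{(i)})+b_j(z_j-x^{(j)}),\\
\psi=\sup_{j\in\NN}l_j,\qquad
f=\frac q2\|\cdot\|^2+(1-q)\env\psi.
\end{gather*}
Then the following hold.
\begin{enumerate}
\item\label{p:chaini} $f$ is $q$-strongly convex, $\nabla f$ is
$1$-Lipschitz continuous, and $x^*=(1-q)z$ minimizes $f$.
\item\label{p:chainii} Let $j\in\NN$ and let $y\in\HH_j$ satisfy
$|y^{(j)}|\le(S-1)c_j$. Then $\nabla f(y)\in\HH_j$ and
$|\nabla f(y)^{(j)}|\le c_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:chaini}: Every $l_j$ is affine, continuous, and vanishes at $z$.
Thus $\psi\in\Gamma_0(\ell^2)$ and $\psi(z)=0$, and the first two
assertions follow. For every $x$,
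\[
\psi(x)\ge\lim_{j\to\infty}l_j(x)=\scal{-qz}{x-z}.
\]
Hence $-qz\in\partial\psi(z)$, that is, $\prox_\psi x^*=z$. Therefore
$\nabla f(x^*)=qx^*-(1-q)qz=0$.

\ref{p:chainii}: Since $S(1+q\sigma)=\sigma$, we have
$|y^{(j)}|\le(\sigma-1)b_j$. Set $\psi_j=\max_{i\le j}l_i$ and
$p=\prox_{\psi_j}y$. The vector $y-p$ is a convex combination of
$\nabla l_0,\dots,\nabla l_j$. It therefore lies in $\HH_j$, and its
$j$th coordinate lies in $[-b_j,0]$. Thus $p\in\HH_j$ and
$p^{(j)}\le\sigma b_j$. For every $i\ge j$ we have $p^{(i+1)}=0$ and
$p^{(i)}\le\sigma b_i$, so \eqref{e:DT} gives
\[
l_{i+1}(p)-l_i(p)=b_{i+1}z_{i+1}-(b_i-qz_i)(z_i-p^{(i)})\le0.
\]
Hence $\psi(p)=\psi_j(p)$. Since $\psi\ge\psi_j$, it follows that
$p=\prox_\psi y$. Consequently, $\nabla f(y)=qy+(1-q)(y-p)$ lies in
$\HH_j$, and $|\nabla f(y)^{(j)}|\le q\sigma b_j+b_j=c_j$.
\end{proof}

The next result turns the threshold into a delay. It restricts only the
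coefficients of the $m-1$ most recent gradients.

\begin{proposition}
\label{p:delay}
In the setting of Proposition~\ref{p:chain}, let $m\ge1$ be an integer.
Suppose that $(y_k)_{k\in\NN}$ and real numbers $(H_{k,i})_{0\le i<k}$
satisfy
\begin{equation}
\label{e:window}
(\forall k\in\NN)\quad y_k=-\sum_{i<k}H_{k,i}\nabla f(y_i)
\quad\text{and}\quad\sum_{k-m<i<k}|H_{k,i}|\le S-1.
\end{equation}
Let $G_k$ be the span of $\{\nabla f(y_i)\}_{i<k}$. Then the following
hold.
\begin{enumerate}
\item\label{p:delayi} For every $k\in\NN$,
$G_k\subset\HH_{\lceil k/m\rceil-1}$.
\item\label{p:delayii} Suppose that $0<qS<1/2$ and set
$\nu=\sqrt{q\sigma}\in\left]0,1\right[$. The sequences $z_j=(1-\nu)^j$
and $b_j=qz_j/\nu$ satisfy \eqref{e:DT} and, for this choice,
\begin{equation}
\label{e:lower}
(\forall k\in\NN)(\forall x\in G_k)\quad
\|x-x^*\|\ge(1-\nu)^{\lceil k/m\rceil}\|x^*\|.
\end{equation}
\end{enumerate}
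\end{proposition}
\begin{proof}
\ref{p:delayi}: We show by induction on $k$ that, with
$j=\lfloor k/m\rfloor$,
\[
\nabla f(y_k)\in\HH_j\quad\text{and}\quad|\nabla f(y_k)^{(j)}|\le c_j.
\]
Assume this for all indices smaller than $k$. Then $y_k\in\HH_j$, and
only the indices $i$ with $jm\le i<k$ contribute to $y_k^{(j)}$. They
satisfy $i>k-m$, so $|y_k^{(j)}|\le(S-1)c_j$.
Proposition~\ref{p:chain}\eqref{p:chainii} completes the induction.
Finally, $\lfloor(k-1)/m\rfloor=\lceil k/m\rceil-1$.

\ref{p:delayii}: We have $b_j-qz_j=(1-\nu)b_j=b_{j+1}$ and
$z_j-\sigma b_j=(1-\nu)z_j=z_{j+1}$, which gives \eqref{e:DT}. The
distance from $x^*$ to $\HH_{j-1}$ is $(1-\nu)^j\|x^*\|$, so
\eqref{e:lower} follows from \ref{p:delayi}.
\end{proof}

When $L=1$, $h=0$, and $x_0=0$, \eqref{e:fista} reads
$x_{k+1}-x_k=\alpha_k(x_k-x_{k-1})-\nabla f(y_k)$. Hence $x_k\in G_k$,
and the first relation in \eqref{e:window} holds with
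\begin{equation}
\label{e:H}
H_{k,i}=\sum_{n=0}^{k-i}\alpha_{i+1}\cdots\alpha_{i+n},
\end{equation}
where an empty product equals $1$. If all the inertial parameters lie
in $[-1,1]$, then $|H_{k,i}|\le k-i+1$. In this case \eqref{e:window}
holds with
\begin{equation}
\label{e:S}
S=\frac{m(m+1)}2.
\end{equation}
This leads to our main result.

\begin{theorem}
\label{t:lower}
Let $L$, $\mu$, and $\rho$ be as in Problem~\ref{prob:1}, with
$q\le10^{-4}$. There is an instance of Problem~\ref{prob:1} on
$\ell^2$, with $x_0\ne x^*$, such that, for every sequence
$(\alpha_k)_{k\in\NN}$ in $[-1,1]$, the iterates of \eqref{e:fista}
satisfy
\begin{equation}
\label{e:main}
(\forall k\in\NN)\quad\|x_k-x^*\|^2\ge
\tfrac45\,e^{-(\sqrt{2q}+3q^{3/4})k}\,\|x_0-x^*\|^2.
\end{equation}
The same bound holds for every point in the affine hull of
$x_0,\dots,x_k$.
\end{theorem}
\begin{proof}
Set $\eta=q^{1/4}\le1/10$ and $m=\lceil1/\eta\rceil$, and define $S$ by
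\eqref{e:S}. Then
\[
qS\le\tfrac12\eta^2(1+\eta)(1+2\eta)\le0.66\,\eta^2
\quad\text{and}\quad\nu=\sqrt{\frac{qS}{1-qS}}\le0.82\,\eta.
\]
Consider the normalized instance with $h=0$, $x_0=0$, and $f$ as in
Proposition~\ref{p:delay}\eqref{p:delayii}. It does not depend on
$(\alpha_k)_{k\in\NN}$. The affine hull of $x_0,\dots,x_k$ lies in
$G_k$, and \eqref{e:lower} gives
\[
(\forall x\in G_k)\quad
\|x-x^*\|^2\ge(1-\nu)^2(1-\nu)^{2k/m}\|x^*\|^2.
\]
We have $(1-\nu)^2\ge4/5$ and
\begin{align*}
-\frac2m\log(1-\nu)\le\frac{2\nu}{m(1-\nu)}
&=\frac{\sqrt{2q}}{1-\nu}\sqrt{\frac{1+1/m}{1-qS}}\\
&\le\sqrt{2q}\,(1+\eta)(1+0.6\,\eta)\le\sqrt{2q}+3q^{3/4},
\end{align*}
which proves \eqref{e:main}.
\end{proof}

\begin{remark}
\label{r:lower}
\begin{enumerate}
\item Theorem~\ref{t:lower} covers restarts of the inertia, line
searches over $\alpha_k\in[-1,1]$, learned rules, and every realization
of a random rule. Averaging or extrapolating the iterates afterwards
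does not help.
\item For a finite horizon $N$, dimension $J+1$ suffices, where
$J=\lceil N/m\rceil$. Indeed, change the sequences by setting
$z_J=(1-\nu)^J/\sqrt\nu$, $b_J=qz_J$, and $z_j=b_j=0$ for $j>J$. This
preserves \eqref{e:DT} and increases $\sum_{j\ge J}z_j^2$, so
\eqref{e:lower} remains true for $k\le N$.
\item Fix $\gamma>0$ and $C\ge0$. The same proof, with
$S=\gamma m^2/2+O(m)$, gives the exponent
$\sqrt{2\gamma q}+O(q^{3/4})$ for every method whose coefficients
satisfy $|H_{k,i}|\le\gamma(k-i)+C$. This includes Nesterov's method
and the heavy-ball method with arbitrary inertia in $[-1,1]$ and
arbitrary step-sizes in $[0,\gamma/L]$. Reaching the constant $2$ of
\cite{DT} thus requires $\gamma\ge2$. For stationary methods, ceilings
of this form are obtained in \cite{PT}.
\end{enumerate}
\end{remark}

We now check that Theorem~\ref{t:lower} is tight. For the upper bounds,
consider a normalized instance with $x^*=0$ and $F(x^*)=0$, which is no
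loss of generality. Set
\begin{gather*}
X_k=\|x_k\|^2,\qquad Y_k=\scal{x_k}{x_k-x_{k-1}},\qquad
V_k=\|x_k-x_{k-1}\|^2,\\
g_k=\nabla f(y_k),\qquad
w_{k+1}=y_k-g_k-x_{k+1}\in\partial h(x_{k+1}).
\end{gather*}
Set also $\phi_0=2F(x_0)$ and
\[
\phi_{k+1}=2\big(f(y_k)+\scal{g_k}{x_{k+1}-y_k}+h(x_{k+1})\big)
+\|x_{k+1}-y_k\|^2,
\]
which is twice the forward-backward envelope \cite{PB} at $y_k$. By
\eqref{e:smooth} and strong convexity, $\phi_k\ge2F(x_k)\ge qX_k$. For
every $p\in\HH$, expanding the squares gives
\begin{multline}
\label{e:id}
\phi_{k+1}=2\big(f(y_k)+\scal{g_k}{p-y_k}\big)
+2\big(h(x_{k+1})+\scal{w_{k+1}}{p-x_{k+1}}\big)\\
+\|y_k-p\|^2-\|x_{k+1}-p\|^2.
\end{multline}
This implies the classical inequality
\begin{equation}
\label{e:fb}
\phi_{k+1}\le2F(p)+(1-q)\|y_k-p\|^2-\|x_{k+1}-p\|^2.
\end{equation}
The constant $\sqrt2$ in the next result is known for related schemes
\cite{ADR,DSZ,Ush}, and its Lyapunov function is a discrete version of
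the one in \cite{ADR}. We include a proof for the exact recurrence
\eqref{e:fista}.

\begin{proposition}
\label{p:const}
In Problem~\ref{prob:1}, suppose that $q<1/2$ and set $s=\sqrt{2q}$.
Then \eqref{e:fista} with the constant parameter
\[
\alpha_k\equiv\alpha=\frac{(1-s)(2+s)}{(1+s)(2-s^2)}\in\left]0,1\right[
\]
satisfies, for every $k\in\NN$,
\[
F(x_k)-F(x^*)\le27\,(1+\sqrt{2q})^{-k}\big(F(x_0)-F(x^*)\big).
\]
\end{proposition}
\begin{proof}
Set $r=1/(1+s)$ and $\theta=1-s(1+s)/2$. Then
\[
1-r=sr,\qquad(1-q)\alpha=r\theta,\qquad(1-q)(1+\alpha)=r+\theta.
\]
Define $\Phi_k=2F(x_k)+sr(X_k-\theta X_{k-1})+rV_k$. Add $r$ times
\eqref{e:fb} at $p=x_k$ to $sr$ times \eqref{e:fb} at $p=0$, and use
$\|y_k\|^2=(1+\alpha)X_k-\alpha X_{k-1}+\alpha(1+\alpha)V_k$. This
gives
\[
\Phi_{k+1}\le r\Big(2F(x_k)+sr(X_k-\theta X_{k-1})
+r\theta\Big(\frac\theta{1-q}+s\Big)V_k\Big).
\]
Since $0<\theta\le\theta/(1-q)\le1-s/2$, we deduce
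$\Phi_{k+1}\le r\Phi_k$. Moreover, $\Phi_0=2F(x_0)+qX_0\le4F(x_0)$.

Next, $(1+s)(1-s\theta)=1-q+s^3+2q^2\ge1/(1+q)$. Therefore
\begin{align*}
\Phi_k-(2F(x_k)-qX_k)
&=(1+q)X_k-2r\scal{x_k}{x_{k-1}}+r(1-s\theta)X_{k-1}\\
&\ge(1+q)\Big\|x_k-\frac r{1+q}x_{k-1}\Big\|^2.
\end{align*}
Hence $\|x_k\|\le r\|x_{k-1}\|+2r^{k/2}\sqrt{F(x_0)}$. Using
$\|x_0\|\le2\sqrt{F(x_0)}/s$ and $1-\sqrt r\ge s/4$, we obtain
$\|x_k\|\le10\,r^{k/2}\sqrt{F(x_0)}/s$. It follows that
$2F(x_k)\le\Phi_k+qX_k\le54\,r^kF(x_0)$.
\end{proof}

\begin{corollary}
\label{c:minimax}
For an instance $P$ of Problem~\ref{prob:1} with constants
$(L,\mu,\rho)$ and a sequence $\boldsymbol\alpha$ in $[-1,1]$, set
$r(P,\boldsymbol\alpha)=\limsup_k(F(x_k)-F(x^*))^{1/k}$. If
$q\le10^{-4}$, then
\[
e^{-\sqrt{2q}-3q^{3/4}}
\le\sup_P\;\inf_{\boldsymbol\alpha}\;r(P,\boldsymbol\alpha)
\le\inf_{\boldsymbol\alpha\ \mathrm{constant}}\;\sup_P\;
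r(P,\boldsymbol\alpha)\le\frac1{1+\sqrt{2q}}.
\]
In particular, both quantities equal $1-\sqrt{2q}+O(q^{3/4})$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:lower}, the inequality
$F(x)-F(x^*)\ge\frac{\mu+\rho}2\|x-x^*\|^2$, and
Proposition~\ref{p:const}.
\end{proof}

\section{Inertial parameters larger than one}
\label{sec:large}
We now show that Theorem~\ref{t:lower} fails if $[-1,1]$ is replaced by
$[0,A]$, for any $A>1$. The phenomenon resembles the acceleration of
gradient descent by long steps \cite{AP,Gri}, but here the step-size
remains $1/L$. The key is an inequality linking three consecutive
values.

\begin{proposition}
\label{p:three}
In the notation of Section~\ref{sec:main}, let $k\ge1$, suppose that
$\alpha_k>0$, and set $W=\alpha_k^2V_k-V_{k+1}$. Then
\[
(\forall\vartheta\in[0,\alpha_k])\quad
(1+\vartheta)\phi_{k+1}-\phi_k-\vartheta\phi_{k-1}
\le\Big(1+\vartheta+\frac\vartheta{\alpha_k}\Big)W.
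\]
\end{proposition}
\begin{proof}
Set $d=g_k+w_{k+1}=y_k-x_{k+1}$ and
$d'=g_k+w_k=(g_k-g_{k-1})-(x_k-y_{k-1})$. The first inequality in
\eqref{e:smooth} gives
\begin{align*}
2\big(f(y_k)+\scal{g_k}{x_k-y_k}\big)
&\le2f(y_{k-1})-\|g_k-g_{k-1}\|^2+2\scal{g_k}{x_k-y_{k-1}}\\
&=\phi_k-2h(x_k)-\|d'\|^2.
\end{align*}
Thus \eqref{e:id} at $p=x_k$ and the convexity of $h$ yield
\begin{equation}
\label{e:one}
\phi_{k+1}-\phi_k\le W-\|d'\|^2.
\end{equation}

We next apply \eqref{e:id} at $p=x_{k-1}$. Two subgradient inequalities
give
\begin{align*}
h(x_{k+1})+\scal{w_{k+1}}{x_{k-1}-x_{k+1}}
&\le h(x_k)+\scal{w_{k+1}}{x_{k-1}-x_k}\\
&\le h(x_{k-1})-\scal{w_{k+1}-w_k}{x_k-x_{k-1}}.
\end{align*}
Since $\alpha_k(x_k-x_{k-1})=x_{k+1}-x_k+d$, the monotonicity of
$\partial h$ implies
\[
2\alpha_k\scal{w_{k+1}-w_k}{x_k-x_{k-1}}\ge2\scal{d-d'}{d}
\ge\|d\|^2-\|d'\|^2.
\]
Expanding the squares also shows that
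\[
\alpha_k\big(\|y_k-x_{k-1}\|^2-\|x_{k+1}-x_{k-1}\|^2\big)
=(1+\alpha_k)W+\|d\|^2.
\]
With the convexity of $f$ and $2F(x_{k-1})\le\phi_{k-1}$, these three
relations give
\begin{equation}
\label{e:two}
\alpha_k(\phi_{k+1}-\phi_{k-1})\le(1+\alpha_k)W+\|d'\|^2.
\end{equation}
To conclude, multiply \eqref{e:two} by $\vartheta/\alpha_k\in[0,1]$ and
add \eqref{e:one}.
\end{proof}

\begin{theorem}
\label{t:alt}
Let $1<A\le(1+\sqrt5)/2$ and set $\kappa=(A+1)/\sqrt{2A}>\sqrt2$. There
are positive constants $C$ and $q_0$, depending only on $A$, such that
the following hold for \eqref{e:fista} whenever $q\le q_0$ and
\begin{equation}
\label{e:alt}
(\forall j\in\NN)\quad\alpha_{2j}=A(1-3\kappa\sqrt q)
\quad\text{and}\quad\alpha_{2j+1}=\frac1A.
\end{equation}
\begin{enumerate}
\item\label{t:alti} For every instance of Problem~\ref{prob:1} and
every $k\in\NN$,
\[
F(x_k)-F(x^*)\le Cq^{-1/4}e^{-(\kappa\sqrt q-Cq^{3/4})k}
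\big(F(x_0)-F(x^*)\big).
\]
\item\label{t:altii} For some instance with $x_0\ne x^*$ and every
$k\in\NN$,
\[
\|x_k-x^*\|^2\ge\tfrac12e^{-(\kappa\sqrt q+Cq^{3/4})k}\|x_0-x^*\|^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Throughout, $q$ is small enough and the constants in $O(\cdot)$ depend
only on $A$.

\ref{t:alti}: Set $a=1/A$, $\lambda=\sqrt{2Aq}$,
$\varepsilon=2\kappa\sqrt q$, and $\tau=1-3\varepsilon/2$. Then
\begin{equation}
\label{e:rel}
\varepsilon=(1+a)\lambda,\qquad A\varepsilon=(A+1)\lambda,\qquad
\lambda\varepsilon=2(A+1)q.
\end{equation}
We study one period, and abbreviate the indices $2j$, $2j+1$, $2j+2$ to
$0$, $1$, $2$. At even indices, define $E=\phi+AV$.

\emph{Decrease of the energy.} Inequality \eqref{e:fb} at $p=x_k$ gives
\begin{equation}
\label{e:cons}
\phi_1-\phi_0\le\tau^2A^2V_0-V_1\quad\text{and}\quad
\phi_2-\phi_1\le a^2V_1-V_2.
\end{equation}
The upper bound on $A$ means that $A-1\le a$. Hence
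Proposition~\ref{p:three} applies with $\vartheta=A-1$, and gives
\[
A\phi_2-\phi_1-(A-1)\phi_0\le V_1-A^2V_2.
\]
Adding the first inequality in \eqref{e:cons} and dividing by $A$, we
obtain
\begin{equation}
\label{e:energy}
\Delta:=E_0-E_2-(1-\tau^2)AV_0\ge0.
\end{equation}
By \eqref{e:cons} and \eqref{e:energy}, the quantities $V_0$, $V_1$,
$V_2$, and $\phi_1$ are $O(E_0)$. Moreover, $qX_0\le E_0$ and
$\sqrt q\,|Y_0|\le E_0$. Adding the two inequalities in \eqref{e:cons}
yields $(1-a^2)V_1\le\Delta+(A-1)(A\tau^2V_0+V_2)$, and hence
\begin{equation}
\label{e:V1}
V_1\le\frac\Delta{1-a^2}+\frac{A^2}{A+1}(AV_0+V_2).
\end{equation}

\emph{Comparison with the solution.} Since
$X_{k+1}=X_k+2Y_{k+1}-V_{k+1}$, inequality \eqref{e:fb} at $p=0$ reads
\begin{equation}
\label{e:vir}
\phi_{k+1}+2Y_{k+1}\le2\alpha_kY_k+\alpha_k^2V_k+V_{k+1}-q\|y_k\|^2.
\end{equation}
In particular, $Y_1\le AY_0+O(E_0)$ and $Y_2\le Y_0+O(E_0)$. Since
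$X_2\le X_0+2Y_1+2Y_2$, it follows from \eqref{e:rel} that
\begin{equation}
\label{e:X}
qX_2\le qX_0+\lambda\varepsilon Y_0+O(q)E_0.
\end{equation}
For $i\in\{0,1\}$ we have $\|y_i-x_0\|^2=O(E_0)$, so
$q\|y_i\|^2\ge qX_0-O(\sqrt q)E_0$. Add $a$ times \eqref{e:vir} for the
first step to \eqref{e:vir} for the second step, and use
$\phi_1\ge\phi_2-a^2V_1+V_2$. We get
\begin{multline*}
(1+a)\phi_2+2Y_2\le2\tau Y_0+AV_0+(a+a^2+a^3)V_1+(1-a)V_2\\
-(1+a)qX_0+O(\sqrt q)E_0.
\end{multline*}
Adding $(A+1)V_2$ to both sides and inserting \eqref{e:V1} gives
\begin{equation}
\label{e:vir2}
(1+a)E_2+2Y_2\le2\tau Y_0+C_0V_0+C_1V_2+C_2\Delta-(1+a)qX_0
+O(\sqrt q)E_0.
\end{equation}
Here $C_0$, $C_1$, and $C_2$ depend only on $A$, and
\[
C_0+C_1=2A+2-a+(a+a^2+a^3)A^2=3(A+1).
\]

\emph{The Lyapunov function.} At even indices $k$, set
\begin{align*}
Q_k&=E_k+2\lambda Y_k+qX_k
=(\phi_k-qX_k)+\big\|\sqrt{2q}\,x_k+\sqrt A\,(x_k-x_{k-1})\big\|^2,\\
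\Psi_k&=Q_k+\varepsilon E_k-\lambda C_1V_k.
\end{align*}
Combine \eqref{e:energy}, \eqref{e:X}, and $\lambda$ times
\eqref{e:vir2}. The coefficient of $\Delta$ is $\lambda C_2-1\le0$. By
\eqref{e:rel}, the coefficient of $V_0$ is
$\lambda C_0-3A\varepsilon+O(q)=-\lambda C_1+O(q)$. That of $Y_0$ is
$\lambda(2\tau+\varepsilon)=2\lambda(1-\varepsilon)$. Therefore
\begin{align}
\Psi_2&\le E_0-\lambda C_1V_0+(1-\varepsilon)(2\lambda Y_0+qX_0)
+O(q)E_0\nonumber\\
&=(1-\varepsilon)\Psi_0+O(q)E_0.
\label{e:Psi}
\end{align}

It remains to absorb the error term. Set $\eta=q^{1/4}$ and
$M=\Psi+\eta qX$. The second expression for $Q$ gives $Q\ge0$,
$\phi\le Q+qX$, and $AV\le2Q+4qX$. Hence $E\le5(Q+\eta qX)/\eta$. Since
$\Psi-Q=O(\sqrt q)E$, we deduce
\begin{equation}
\label{e:coer}
M\ge\tfrac12(Q+\eta qX)\ge\frac{\eta}{10}E.
\end{equation}
As $E_0\ge qX_0$, we have $2\lambda Y_0\le Q_0-2qX_0$. Thus \eqref{e:X}
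implies
\[
qX_2\le(1-\varepsilon)qX_0+\tfrac12\varepsilon Q_0+O(q)E_0.
\]
Together with \eqref{e:Psi} and \eqref{e:coer}, this gives
\[
M_2\le(1-\varepsilon)M_0+\tfrac12\eta\varepsilon Q_0+O(q)E_0
\le\big(1-2\kappa\sqrt q+O(q^{3/4})\big)M_0.
\]
At the initial point, $V=Y=0$ and $M=O(F(x_0))$. The claim for even $k$
follows by iterating and using \eqref{e:coer}. For odd $k$, use
$\phi_k=O(E_{k-1})$.

\ref{t:altii}: The product $\alpha_{i+1}\cdots\alpha_{i+n}$ is at most
$1$ when $n$ is even. When $n$ is odd, it is at most $A$ for odd $i$
and at most $1/A$ for even $i$. By \eqref{e:H},
$0\le H_{k,i}\le\frac12(1+A^{\pm1})(k-i+2)$, where the sign alternates
with $i$. Hence \eqref{e:window} holds with
\[
S=\frac{2+A+1/A}{8}\,m^2+O(m)=\frac{\kappa^2m^2}4+O(m).
\]
Take $m=\lceil q^{-1/4}\rceil$ in
Proposition~\ref{p:delay}\eqref{p:delayii}. Then $\nu=O(q^{1/4})$ and
$-\frac2m\log(1-\nu)=\kappa\sqrt q+O(q^{3/4})$, so the claim follows
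from \eqref{e:lower}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $A=(1+\sqrt5)/2$ we obtain
$\kappa=\sqrt{1+\sqrt5/2}=1.455\ldots$. For small $q$, the fixed
sequence \eqref{e:alt} therefore has a better linear rate, on the
instance of Theorem~\ref{t:lower}, than every sequence in $[-1,1]$.
\item We do not determine the best constant for unrestricted real
inertial parameters. It is at least $\sqrt{1+\sqrt5/2}$ and, by
\cite{DT}, at most $2$.
\end{enumerate}
\end{remark}

\section{The convex case and the continuous dynamics}
\label{sec:cont}
In this section we use sequences with $z_j=b_j=0$ for $j>m$. Every
$\nabla l_j$ then lies in $\HH_m$, and we restrict the function of
Proposition~\ref{p:chain} to $\HH_m\simeq\RR^{m+1}$. We first show that
the constant in \eqref{e:BT} cannot be improved.

\begin{theorem}
\label{t:convex}
Let $L>0$, let $N\ge1$, and set $m=\lceil\sqrt N\rceil$. There is a
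convex function $f\colon\RR^{m+1}\to\RR$, with an $L$-Lipschitz
continuous gradient and a minimizer $x^*\ne0$, such that, for every
sequence $(\alpha_k)_{k\in\NN}$ in $[-1,1]$, \eqref{e:fista} with $h=0$
and $x_0=0$ satisfies
\[
f(x_N)-f(x^*)\ge
\frac{2L\|x_0-x^*\|^2}{m(m+1)(m+2)(m+2+\log(m+1))}.
\]
The denominator equals $(1+o(1))N^2$ as $N\to\infty$.
\end{theorem}
\begin{proof}
By scaling, assume that $L=1$. Take $q=0$ and $\sigma=S$ as in
\eqref{e:S}. For $j\le m$, set
\[
z_j=\sqrt{\frac{S(j+2)}{j+1}}\quad\text{and}\quad
b_j=\frac1{\sqrt{S(j+1)(j+2)}}.
\]
Then $b_jz_j=1/(j+1)$ and $b_j(z_j-Sb_j)=1/(j+2)$, so \eqref{e:DT}
holds. We have $x^*=z$, $f(x^*)=0$, and
$\|x^*\|^2\le S(m+2+\log(m+1))$. Since
$f\ge\env l_m=l_m-b_m^2/2$, it follows that
\begin{equation}
\label{e:gap}
(\forall x\in\HH_{m-1})\quad f(x)\ge\frac1{m+2}
\ge\frac{\|x^*\|^2}{S(m+2)(m+2+\log(m+1))}.
\end{equation}
As $N\le m^2$, Proposition~\ref{p:delay}\eqref{p:delayi} gives
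$x_N\in\HH_{m-1}$.
\end{proof}

In continuous time the bounds become exact. A \emph{trajectory} on
$[0,T]$ is a $C^1$ function $x$, with $\dot x$ locally absolutely
continuous on $\left]0,T\right]$, which satisfies \eqref{e:ode} almost
everywhere for $x_0=0$ and some function $\beta\ge0$. A closed-loop
coefficient is included by evaluating it along the solution.

\begin{proposition}
\label{p:odedelay}
In the setting of Proposition~\ref{p:chain}, let $m\ge3$, let $S$ be
given by \eqref{e:S}, and suppose that $b_0,\dots,b_{m-1}$ are
positive. Then every trajectory on $[0,m^2]$ stays in $\HH_{m-1}$.
\end{proposition}
\begin{proof}
We show by induction on $j\le m$ that $x$ and $\dot x$ stay in
$\HH_{j-1}$ on $[0,jm]$. The case $j=0$ is clear. Assume the claim for
some $j<m$. Let $t'$ be the largest time in $[jm,(j+1)m]$ such that
$|x^{(j)}|\le(S-1)c_j$ on $[jm,t']$.

Let $P$ be the orthogonal projection onto $\HH_j$, and set $u=x-Px$. On
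$[jm,t']$, Proposition~\ref{p:chain}\eqref{p:chainii} gives
$\nabla f(Px)\in\HH_j$. Hence, almost everywhere,
\begin{align*}
\frac{d}{dt}\big(\|u\|^2+\|\dot u\|^2\big)
&=2\scal{u}{\dot u}-2\beta\|\dot u\|^2
-2\scal{\dot u}{\nabla f(x)-\nabla f(Px)}\\
&\le2\big(\|u\|^2+\|\dot u\|^2\big).
\end{align*}
Gronwall's lemma yields $u=0$ on $[jm,t']$, and thus
$|\nabla f(x)^{(j)}|\le c_j$ there. Since $\beta\ge0$, we get
$\frac d{dt}|\dot x^{(j)}|\le c_j$ almost everywhere. Integrating twice
gives $|x^{(j)}(t')|\le c_jm^2/2<(S-1)c_j$. By continuity,
$t'=(j+1)m$, which completes the induction.
\end{proof}

\begin{theorem}
\label{t:ode}
Let $T>0$ and $\varepsilon\in\left]0,1\right[$.
\begin{enumerate}
\item\label{t:odei} There is a convex function $f$ on some $\RR^d$,
with a Lipschitz continuous gradient and a minimizer $x^*\ne0$, such
that every trajectory satisfies
\[
f(x(T))-f(x^*)\ge(1-\varepsilon)\frac{2\|x_0-x^*\|^2}{T^2}.
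\]
\item\label{t:odeii} Let $\mu>0$ and set $\omega=\sqrt{\mu/2}$. There
is a $\mu$-strongly convex function $f$ on some $\RR^d$, with a
Lipschitz continuous gradient and minimizer $x^*\ne0$, such that, for
every trajectory and every $p$ in the span of $x([0,T])$,
\[
\|p-x^*\|\ge(1-\varepsilon)\frac{\|x_0-x^*\|}{\cosh(\omega T)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m$ be large, let $S$ be given by \eqref{e:S}, and set $c=m^2/T$.
We take $f=c^2f_m$, where $f_m$ is a function from
Proposition~\ref{p:chain} specified below. If $x$ is a trajectory for
$f$ on $[0,T]$, then $x(\cdot/c)$ is a trajectory for $f_m$ on
$[0,m^2]$. By Proposition~\ref{p:odedelay}, it stays in $\HH_{m-1}$.

\ref{t:odei}: Let $f_m$ be the function in the proof of
Theorem~\ref{t:convex}. The claim follows from \eqref{e:gap}, since
\[
\lim_{m\to\infty}\frac{c^2}{S(m+2)(m+2+\log(m+1))}=\frac2{T^2}.
\]

\ref{t:odeii}: Set $q=\mu/c^2$ and $\nu=\sqrt{q\sigma}$. As
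$m\to\infty$, we have $qS\to0$ and $m\nu\to\omega T$. Fix $\delta>0$,
set $\theta_j=\coth(\delta+j\nu)$ for $j<m$, and set $\theta_m=\nu$.
For $j\le m$, define
\[
\pi_j=\prod_{i<j}\Big(1-\frac\nu{\theta_i}\Big)(1-\nu\theta_i),\qquad
z_j=\sqrt{\frac{\pi_j}{\theta_j}},\qquad b_j=\frac{q\theta_jz_j}\nu.
\]
For large $m$ these numbers are positive. We have $b_jz_j=q\pi_j/\nu$,
$b_j-qz_j=b_j(1-\nu/\theta_j)\ge0$, and
$z_j-\sigma b_j=z_j(1-\nu\theta_j)$. Hence \eqref{e:DT} holds, and we
let $f_m$ be the resulting function.

The distance from $x^*=(1-q)z$ to $\HH_{m-1}$ is $(1-q)z_m$. Set
$t_1=\delta+\omega T$ and $K=\sinh\cdot\cosh$, so that
$(\log K)'=\coth+\tanh$. Taking logarithms in the definition of $\pi_j$
shows that $\pi_j/\pi_m=(1+o(1))K(t_1)/K(\delta+j\nu)$, uniformly in
$j\le m$. Therefore
\[
\frac{\|z\|^2}{z_m^2}=1+\sum_{j<m}\frac{\nu\pi_j}{\theta_j\pi_m}
\;\longrightarrow\;1+K(t_1)\int_\delta^{t_1}\frac{dt}{\cosh^2t}
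\le\cosh^2t_1.
\]
It remains to choose $\delta$ small and then $m$ large.
\end{proof}

\begin{remark}
Both constants in Theorem~\ref{t:ode} are attained by known dampings,
which depend neither on $T$ nor on the particular function.
\begin{enumerate}
\item For $\beta(t)=3/t$ and every convex $f$ with a Lipschitz
continuous gradient, \cite[Theorem~3]{SBC} gives
$f(x(T))-f(x^*)\le2\|x_0-x^*\|^2/T^2$.
\item For $\beta(t)=3\omega\coth(\omega t)$ and every differentiable
$\mu$-strongly convex $f$, a rescaling of time in
\cite[Lemma~1 and (9)]{Ush} gives
\[
\Big\|x(T)+\frac{\tanh(\omega T)}{2\omega}\dot x(T)-x^*\Big\|
\le\frac{\|x_0-x^*\|}{\cosh(\omega T)}.
\]
\end{enumerate}
These two dampings are therefore exactly minimax optimal for their
respective criteria, at every horizon. No nonnegative damping has a
better worst case, even if it is designed with complete knowledge of
$f$.
\end{remark}

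\end{document}
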